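# A direct proof that disturbed fuzzy systems approximate a function and its derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Salgado and Azevedo Perdicoúlis that disturbed fuzzy systems approximate any $\mathcal C^\nu$ function together with its derivatives up to order $\nu$. If only the output fuzzy sets are disturbed, each derivative with respect to the disturbance is an average of nearby values of the matching derivative of the function, and uniform continuity finishes the proof. The original work defines and proves the property with derivatives in the disturbance, but displays its theorem with derivatives in the input. That variant is settled as well: it is false for consistent partitions and true when more overlap is allowed.

## 1. Introduction

A fuzzy system (FS) computes its output by averaging the conclusions of the rules that its input fires. Such systems approximate every continuous function on a compact domain (Wang and Mendel, 1992; Kosko, 1994). For local rules the reason is elementary: an average of numbers close to $f(x)$ is close to $f(x)$ (Zeng and Singh, 1995; Wang, 1997).

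Derivatives have also been approximated, by smooth FS (Kreinovich et al., 2000; Wang and Lu, 2003) and by fuzzy transforms (Perfilieva and Kreinovich, 2011). Taylor polynomials appear as rule consequents in Bikdash (1999) and Herrera et al. (2005).

More recently, Salgado and Azevedo Perdicoúlis (2022), cited below as [SP], proposed the disturbed fuzzy system (DFS), whose fuzzy sets (Fsets) depend on an additional variable $h$. Their main result, Theorem 2 of [SP], says that a DFS can approximate $f\in\mathcal C^\nu$ and its derivatives up to order $\nu$. Their proof, the only one known to us, uses a recursion for the derivatives of a quotient, an auxiliary theorem on polynomials, published approximation theorems for static FS, the Weierstrass theorem and Taylor estimates. Its final bound contains a derivative of order $\nu+1$, which a $\mathcal C^\nu$ function need not have.

This paper replaces all of those steps by one identity and uses no derivative beyond order $\nu$. The ingredients are known. The averaging estimate is the classical one above, while [SP] already takes Taylor polynomials as consequents and meets undisturbed input Fsets as a worst case in an error estimate. The simplification comes from making that choice *before* differentiating. The DFS is then a polynomial in $h$ whose coefficients are static FS, so all orders are treated at once.

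Section 2 recalls the model. Section 3 contains the theorem and its whole proof. Section 4, on which that proof does not depend, deals with derivatives in the input variable. Section 5 concludes.

## 2. The disturbed fuzzy system

### 2.1 Static FS

Let $U=U_1\times\cdots\times U_n$ be a product of compact intervals, the longest of length $L$. We write $\|\cdot\|$ for the maximum norm.

**Assumption 1.** Each $U_i$ carries $N\ge2$ equally spaced nodes $t_{i,1}<\dots<t_{i,N}$, including its end points, and Fsets $A_{i,k}:U_i\to[0,1]$ with the following properties.

(i) *Consistency.* $A_{i,k}$ equals 1 at $t_{i,k}$ and vanishes at and beyond the neighbouring nodes.

(ii) *Completeness.* At each $x\in U$, at least one of the firing levels
$$A_j(x)=A_{1,j_1}(x_1)\star\cdots\star A_{n,j_n}(x_n),\qquad j\in\{1,\dots,N\}^n,$$
is positive. Here $\star$ is a T-norm, such as the product.

The further shape conditions of [SP], convexity and monotonicity, are allowed but not needed.

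Rule $j$ has centre $\bar x_j=(t_{1,j_1},\dots,t_{n,j_n})$ and output value $\theta_j$. The centre-average output is
$$g(x)=\sum_j p_j(x)\,\theta_j,\qquad p_j(x)=\frac{A_j(x)}{\sum_l A_l(x)}. \tag{1}$$
A T-norm vanishes when one of its arguments does. Hence, with $\delta=L/(N-1)$,
$$p_j\ge0,\qquad \sum_jp_j=1,\qquad p_j(x)>0\ \Rightarrow\ \|x-\bar x_j\|\le\delta. \tag{2}$$

### 2.2 Disturbed FS

**Definition 1** ([SP], Definition 8). Let $P_j$ and $Q_j$ be polynomials in $h\in\mathbb R^n$, of degrees at most $r$ and $s\le r$, with $P_j(0)=\theta_j$ and $Q_j(0)=1$. The associated DFS is
$$g(x,h)=\frac{\sum_jA_j(x)\,Q_j(h)\,P_j(h)}{\sum_jA_j(x)\,Q_j(h)}. \tag{3}$$

Thus $Q_j$ rescales the input Fset of rule $j$, and $P_j$ moves its output Fset.

## 3. Sufficient condition for approximating the derivatives

For a multi-index $\alpha$, put $|\alpha|=\sum_i\alpha_i$, $\alpha!=\prod_i\alpha_i!$ and $h^\alpha=\prod_ih_i^{\alpha_i}$. Let $\partial^\alpha$ be the corresponding partial derivative. We write $f\in\mathcal C^\nu(U)$ if $f$ is $\nu$ times continuously differentiable on an open set containing $U$.

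**Theorem 1** (Theorem 2 of [SP]). *Let $f\in\mathcal C^\nu(U)$ and $\varepsilon>0$. For every sufficiently large $N$, and any Fsets satisfying Assumption 1, there is a DFS (3) such that:*

(i) $\displaystyle\lim_{h\to0}g(x,h)=g(x)$ *for all* $x\in U$;

(ii) $\displaystyle\sup_{x\in U}\,\lim_{h\to0}|f(x)-g(x,h)|<\varepsilon$;

(iii) $\displaystyle\sup_{x\in U}\,\lim_{h\to0}|\partial^\alpha f(x)-\partial_h^\alpha g(x,h)|<\varepsilon$ *for* $1\le|\alpha|\le\nu$.

*Proof.* Take
$$Q_j=1,\qquad P_j(h)=\sum_{|\alpha|\le\nu}\partial^\alpha f(\bar x_j)\,\frac{h^\alpha}{\alpha!}. \tag{4}$$
Then $g(x,h)=\sum_jp_j(x)P_j(h)$ is a polynomial in $h$. Reading off its coefficients gives
$$\lim_{h\to0}\partial_h^\alpha g(x,h)=\sum_jp_j(x)\,\partial^\alpha f(\bar x_j),\qquad|\alpha|\le\nu. \tag{5}$$
The case $\alpha=0$ is (i).

The finitely many functions $\partial^\alpha f$, $|\alpha|\le\nu$, are uniformly continuous on $U$. So, for all large $N$, each of them changes by at most $\varepsilon/2$ between points at distance at most $\delta$. By (2) and (5), for every $x\in U$,
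$$\lim_{h\to0}|\partial^\alpha f(x)-\partial_h^\alpha g(x,h)|\le\sum_jp_j(x)\,|\partial^\alpha f(x)-\partial^\alpha f(\bar x_j)|\le\frac\varepsilon2. \tag{6}$$
This is (ii) for $\alpha=0$ and (iii) otherwise. ∎

**Remark 1 (the statement).** The derivatives of $g$ are taken in $h$. This is how [SP] defines approximation of order $\nu$ (after its Definition 7), and it is the form in which the proof of its Theorem 2 concludes. The displayed statement of that theorem has $\partial x^i$ in place of $\partial h^i$; Section 4 treats this literal reading.

The number $N$ must depend on $f$ and $\varepsilon$, as the radius $\delta$ does in [SP]. Indeed, for fixed Fsets the functions (1) form a finite-dimensional space, which cannot be dense.

**Remark 2 (scope and error).** The proof uses only (2) and the continuity of the derivatives on $U$. It therefore applies to any compact domain and any fine enough complete rule base with centres in it.

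Under Assumption 1, only rule $j$ fires at $\bar x_j$, so by (6) all the errors vanish at the centres. If $\partial^\alpha f$ is itself $\mathcal C^1$, then (6) and the mean value theorem bound its error by $\delta\sum_i\max_U|\partial_i\partial^\alpha f|$. Exactness at the nodes and a first-order bound, the subjects of the auxiliary Theorem 1 of [SP], are thus consequences of the proof.

**Remark 3 (disturbed input Fsets).** The theorem asserts existence, so the choice $Q_j=1$ suffices. Its conclusions persist for any $Q_j$ whose coefficients are bounded by a constant $M$ independent of $N$. To see this, keep $P_j$ as in (4), and let $T_x$ be the same polynomial with $x$ in place of $\bar x_j$. Then
$$g(x,h)-T_x(h)=\frac{\sum_jp_j(x)\,Q_j(h)\,\bigl(P_j(h)-T_x(h)\bigr)}{\sum_jp_j(x)\,Q_j(h)}.$$
Let $\omega$ be the largest change of any $\partial^\alpha f$, $|\alpha|\le\nu$, between points of $U$ at distance at most $\delta$. For each fired rule, the coefficients of $P_j-T_x$ are at most $\omega$ in modulus. The denominator has constant term 1 and coefficients bounded by $M$. By the product and quotient rules, the derivatives of order at most $\nu$ at $h=0$ are bounded by $C(n,\nu,M)\,\omega$, which tends to zero with $\delta$.

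## 4. Derivatives with respect to the input

Read literally, the third item displayed in [SP] requires
$$\sup_{x\in U}\,\lim_{h\to0}|\partial^\alpha f(x)-\partial_x^\alpha g(x,h)|<\varepsilon,\qquad1\le|\alpha|\le\nu. \tag{7}$$
There the supremum is over the support of $f$, which in the next example is all of $U$. We first show that (7) is false under the standing assumptions of [SP].

**Theorem 2.** *Let $U=[0,1]^2$, $f(x)=1+x_1+x_1^2x_2$, $\nu=1$ and $\varepsilon=1/4$. No DFS satisfying Assumption 1 fulfils (7), whatever the value of $N$.*

*Proof.* Suppose that one does. Consider a closed cell $I=[t_{1,k},t_{1,k+1}]$, and put $p=A_{1,k+1}/(A_{1,k}+A_{1,k+1})$ on $I$. Fix $x_2\in\{0,1\}$. On $I\times\{x_2\}$ only two rules can fire. Let $P,Q$ and $\tilde P,\tilde Q$ be their polynomials evaluated at $h$, and let $\theta,\tilde\theta$ be their output values. Then $g(x,h)=\Phi_h(p(x_1))$, where
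$$\Phi_h(u)=\frac{(1-u)QP+u\tilde Q\tilde P}{(1-u)Q+u\tilde Q},\qquad \Phi_h'(u)=\frac{(\tilde P-P)\,Q\tilde Q}{\bigl((1-u)Q+u\tilde Q\bigr)^2}.$$

Fix $x_1\in I$. Since $\partial_1f=1+2x_1x_2\ge1$, condition (7) requires $\partial_{x_1}g(x,h)$ to exist and be nonzero for small $h\ne0$. For such $h$ we have $\tilde P\ne P$ and $Q,\tilde Q>0$, so $\Phi_h$ has a differentiable inverse on its range $\Phi_h([0,1])$. Hence $p$ is differentiable at $x_1$, one-sidedly if $x_1$ is an end of $I$, and
$$D(x_1,x_2):=\lim_{h\to0}\partial_{x_1}g(x,h)=(\tilde\theta-\theta)\,p'(x_1).$$

By (7), $D>3/4$. The function $p$ is the same for both values of $x_2$, so the ratio $D(x_1,1)/D(x_1,0)$ is constant on $I$. Adjacent cells share a point, so the ratio is constant on $[0,1]$. Yet (7) makes it less than $5/3$ at $x_1=0$ and greater than $11/5$ at $x_1=1$, a contradiction. ∎

If the Fsets are only required to be overlapping and equally distributed, without consistency, then (7) follows by averaging too. For static FS, approximation of derivatives with B-spline Fsets is known (Wang and Lu, 2003), and the differentiation formula below is classical (de Boor, 1978). We include the argument so that both readings are proved here.

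Let $B_1$ be the indicator of $[0,1)$, and let $B_{k+1}(t)=\int_0^1B_k(t-u)\,du$. By induction, $B_k$ is nonnegative, vanishes outside $[0,k]$ and satisfies $\sum_{l\in\mathbb Z}B_k(t-l)=1$. Moreover, $B_k\in\mathcal C^{k-2}$ for $k\ge2$, and
$$B_k'(t)=B_{k-1}(t)-B_{k-1}(t-1),\qquad k\ge3. \tag{8}$$

**Theorem 3.** *Let $f\in\mathcal C^\nu(U)$ and $\varepsilon>0$. For every sufficiently large $N$, there is a DFS with $N$ normal, equally spaced Fsets per input, at most $\nu+2$ of which overlap at a point, that satisfies both (7) and (i)–(iii) of Theorem 1.*

*Proof.* Rescaling the axes changes derivatives by fixed factors, so assume $U=[0,1]^n$. Put $m=\nu+2$ and $\delta=1/(N-m+1)$. Give input $i$ the $N$ Fsets
$$B_m(x_i/\delta-l)/\max B_m,\qquad l\in\mathbb Z,\quad -m<l<1/\delta,$$
and use the product T-norm. All other integer translates vanish on $[0,1]$, so $p_j(x)=\prod_iB_m(x_i/\delta-j_i)$ on $U$.

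Take (4) with $\bar x_j=\delta j$. Then (2) holds with $m\delta$ in place of $\delta$. For large $N$, every point within $m\delta$ of $U$ lies in a fixed compact neighbourhood of $U$ on which the $\partial^\alpha f$ are uniformly continuous. The proof of Theorem 1 therefore gives (i)–(iii).

For (7), define
$$\nabla_iv(y)=\frac{v(y)-v(y-\delta e_i)}{\delta}=\int_0^1\partial_iv(y-u\delta e_i)\,du,$$
where $e_i$ is the $i$th unit vector. Applying (8) and shifting the summation index, once for each differentiation, gives
$$\lim_{h\to0}\partial_x^\alpha g(x,h)=\sum_jf(\delta j)\,\partial^\alpha p_j(x)=\sum_j(\nabla^\alpha f)(\delta j)\prod_iB_{m-\alpha_i}(x_i/\delta-j_i),$$
where the last sum runs over the $j\in\mathbb Z^n$ with nonzero weight.

These weights are positive and sum to one, and for such $j$ we have $0\le x_i-\delta j_i\le(m-\alpha_i)\delta$. By the integral formula, $(\nabla^\alpha f)(\delta j)$ is an average of $\partial^\alpha f(y)$ over points with $0\le\delta j_i-y_i\le\alpha_i\delta$. The whole sum is thus an average of values $\partial^\alpha f(y)$ with $\|x-y\|\le m\delta$. Uniform continuity gives (7). ∎

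## 5. Conclusions and future work

The approximation theorem for DFS follows from identity (5) and uniform continuity. It holds for every order, every dimension and every admissible shape of Fset, assuming only $f\in\mathcal C^\nu$. With consistent partitions the derivatives must be taken in the disturbance, whereas with B-spline partitions they may be taken in the input as well.

Disturbing the input Fsets is unnecessary for universality. It would be useful to quantify how far well-chosen polynomials $Q_j$ can reduce the number of rules needed for a given accuracy.

## References

Bikdash, M. (1999). A highly interpretable form of Sugeno inference systems. *IEEE Transactions on Fuzzy Systems*, 7(6), 686–696.

de Boor, C. (1978). *A Practical Guide to Splines*. Springer.

Herrera, L.J., Pomares, H., Rojas, I., Valenzuela, O., and Prieto, A. (2005). TaSe, a Taylor series-based fuzzy system model that combines interpretability and accuracy. *Fuzzy Sets and Systems*, 153(3), 403–427.

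Kosko, B. (1994). Fuzzy systems as universal approximators. *IEEE Transactions on Computers*, 43(11), 1329–1333.

Kreinovich, V., Nguyen, H.T., and Yam, Y. (2000). Fuzzy systems are universal approximators for a smooth function and its derivatives. *International Journal of Intelligent Systems*, 15(6), 565–574.

Perfilieva, I. and Kreinovich, V. (2011). Fuzzy transforms of higher order approximate derivatives: a theorem. *Fuzzy Sets and Systems*, 180, 55–68.

[SP] Salgado, P.A. and Azevedo Perdicoúlis, T-P (2022). A fuzzy derivative model approach to time-series prediction. arXiv:2206.13379.

Wang, L.X. (1997). *A Course in Fuzzy Systems and Control*. Prentice Hall.

Wang, L.X. and Mendel, J.M. (1992). Fuzzy basis functions, universal approximation, and orthogonal least-squares learning. *IEEE Transactions on Neural Networks*, 3(5), 807–814.

Wang, S. and Lu, H. (2003). Fuzzy system and CMAC network with B-spline membership/basis functions are smooth approximators. *Soft Computing*, doi:10.1007/s00500-002-0242-2.

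Zeng, X.J. and Singh, M.G. (1995). Approximation theory of fuzzy systems: MIMO case. *IEEE Transactions on Fuzzy Systems*, 3(2), 219–235.
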